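# The exponent N+1 is sharp for the continuity of optimal states in parabolic boundary control

Claude

*Autonomous unpublished manuscript*

## Abstract

Raymond's optimality conditions for state-constrained parabolic problems require a continuous state, which is obtained by taking boundary data in $L^r$ with $r>N+1$. We determine how far $r$ can be lowered when continuity is asked of optimal states only. We study a linear equation with a Neumann control and a Hölder continuous lower bound on the state, inactive at the initial time. The boundary cost $G(y,v)$ is convex in $v$, and it is coercive and has natural growth of order $r$, uniformly in $y$.

For every $N\ge1$ and every $1<r<N+1$, we construct a smooth cost for which optimal controls exist and every optimal state is unbounded. If $2\le r<N+1$, the data can be chosen so that the singularity occurs in a prescribed time interval and no optimal control belongs to $L^q$, for a prescribed $q>r$. If $r=N+1$, all optimal states in this class of problems are Hölder continuous and the optimality conditions hold.

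## Keywords

Unbounded boundary controls, pointwise state constraints, singular minimizers, critical exponent

## 1 THE CONTROL PROBLEM

Let $\Omega\subset R^N$ be a bounded connected open set with smooth boundary $\Gamma$ (if $N=1$, $\Gamma$ carries the counting measure). Let $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$ be symmetric and uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$. The state equation is

$$\frac{\partial y}{\partial t}+Ay=0\ \text{ in } Q=\Omega\times]0,T[,\qquad \frac{\partial y}{\partial n_A}=v\ \text{ on }\Sigma=\Gamma\times]0,T[,\qquad y(0)=0\ \text{ in }\Omega, \tag{1}$$

with $v\in L^r(\Sigma)$, $r>1$. The solution is smooth in the open set $Q$, where we impose

$$y(x,t)\ge\psi(x,t). \tag{2}$$

The control problem is

$$\inf\Big\{J(v)=\int_\Sigma G(y,v)\ \Big|\ v\in L^r(\Sigma),\ (y,v)\text{ satisfies (1), (2)}\Big\}. \tag{P}$$

Our assumptions are the following.

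- (H1) $G\in C^1(R^2)$ is convex in $v$ and, for some positive constants $c$ and $C$,
$$c|v|^r-C\le G\le C(1+|v|^r),\qquad |G'_y|\le C(1+|v|^r),\qquad |G'_v|\le C(1+|v|^{r-1}).$$
- (H2) $\psi$ is Hölder continuous on $\bar Q$ and $\psi(\cdot,0)<0$ on $\bar\Omega$.

This is the problem of (Raymond, 1996) with $\Phi=F=H=0$, $\Psi=-v$, $\beta=1$, $g=\psi-y$ and $K_V=L^r(\Sigma)$, except that we do not assume $r>N+1$. That assumption makes every state continuous on $\bar Q$. Since optimality conditions concern only the optimal pair, one may hope to remove it by proving that optimal states are always continuous.

In the class (H1), (H2), this is true for $r=N+1$ (Theorem 8) and false for every smaller $r>1$ (Theorems 6 and 7). For costs of quadratic growth it is therefore true only when $N=1$. For instance, if $N\ge2$, $\max\psi>0$ and $\varepsilon>0$ is small, all optimal states for

$$G(y,v)=\varepsilon v^2+(v-y_+^4)_+^2$$

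are unbounded. Earlier work is discussed at the end of Section 4.

## 2 PARABOLIC EQUATIONS WITH SINGULAR BOUNDARY DATA

For $z=(x,t)$ and $\zeta=(\xi,\tau)$ in $\bar Q$, we set

$$d(z,\zeta)=\max(|x-\xi|,|t-\tau|^{1/2}),\qquad B(z,\ell)=\{\zeta\in\Sigma\mid d(z,\zeta)<\ell\}.$$

The measure of $B(z,\ell)$ is at most $C\ell^{N+1}$. Let $k(z,\zeta)$ be the Neumann heat kernel of $A$, extended by $0$ for $t\le\tau$. For some $C_0\ge1$ and all $\tau<t$,

$$\frac{C_0^{-1}}{(t-\tau)^{N/2}}\exp\Big(-\frac{C_0|x-\xi|^2}{t-\tau}\Big)\le k(z,\zeta)\le\frac{C_0}{(t-\tau)^{N/2}}\exp\Big(-\frac{|x-\xi|^2}{C_0(t-\tau)}\Big). \tag{3}$$

In particular,

$$k(z,\zeta)\le C(t-\tau)_+^{1/2}d(z,\zeta)^{-N-1}\le Cd(z,\zeta)^{-N}. \tag{4}$$

The Hölder estimate up to the boundary for the homogeneous Neumann problem then gives, for some $\omega>0$,

$$|k(z,\zeta)-k(z',\zeta)|\le Cd(z,z')^\omega d(z,\zeta)^{-N-\omega}\quad\text{if } 2d(z,z')\le d(z,\zeta). \tag{5}$$

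For (3) and the Hölder estimate, see (Gyrya and Saloff-Coste, 2011). The solution of (1), and almost everywhere its trace on $\Sigma$, are given by $Sv(z)=\int_\Sigma k(z,\zeta)v(\zeta)\,d\zeta$.

**Proposition 1** *Under (H1) and (H2), problem (P) has a solution.*

*Proof.* Large constant controls are admissible by (3) and (H2). A minimizing sequence has a weakly convergent subsequence in $L^r(\Sigma)$. Its limit satisfies (2), because $k(z,\cdot)$ is bounded on $\Sigma$ for $z\in Q$. By (4) the kernel is weakly singular, so $S$ is compact in $L^r(\Sigma)$. Finally, the integral of a continuous function that is bounded below and convex in $v$ is lower semicontinuous under strong convergence of $y$ and weak convergence of $v$ (Ioffe, 1977). ∎

Until the end of Section 3, we suppose that $1<r<N+1$ and we fix $\alpha>0$ such that

$$\gamma=N+1-r(1+\alpha)>0,\qquad r+\frac1{1+\alpha}>2. \tag{6}$$

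Every sufficiently small $\alpha$ has these properties. We choose $\sigma\in]0,1/(1+\alpha)[$ such that $s=r-1+\sigma>1$, and we set

$$m=1+\frac1\alpha,\qquad q=\frac{N+1}{1+\alpha},\qquad K=\max(32C_0^2,T).$$

Thus $s<r<q<N+1$. In Sections 2 and 3, the constants $c,C>0$ in the estimates depend only on $\Omega,A,T,r,\alpha,\sigma$, unless a further dependence is indicated.

Let $t_1\in[0,T[$. An *inner cylinder* is a set $D(z,\rho)=B(z,\rho)\cap\{\tau<t\}$, where $z=(x,t)$, $x\in\Gamma$ and $t_1+K\rho^2\le t\le T$. Its radius satisfies $\rho\le1$. We define

$$[f]=\sup_{D(z,\rho)\ \text{inner}}\rho^{1+\alpha}\Big(\rho^{-N-1}\int_{D(z,\rho)}|f|^s\Big)^{1/s},\qquad M(f)=\sup_{x\in\Gamma,\ \ell>0}\ell^{\alpha-N}\int_{B((x,t_1),\ell)}|f|,$$

and $[f]_t=[f1_{\{\tau<t\}}]$. Hölder's inequality gives $[f]\le C\|f\|_{L^q(\Gamma\times]t_1,T[)}$. For $z\in\bar Q$, $\ell>0$ and $a\in\{\sigma,r-1,1,s\}$, it also gives

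$$\int_{B(z,\ell)\cap\{\tau>t_1+\ell^2\}}|f|^a\le C[f]^a\ell^{N+1-a(1+\alpha)}, \tag{7}$$

since the domain of integration is covered by a bounded number of inner cylinders of radius $\ell/\sqrt K$.

The next result adapts the potential estimates of (Hedberg, 1972) and (Adams, 1975).

**Proposition 2** *Let $v\ge0$ and $V=[v]+M(v)$. Then*

$$[(Sv)^m]\le CV^m,\qquad Sv(x,t)\le CV\operatorname{dist}(x,\Gamma)^{-\alpha}\quad\text{for }x\in\Omega,\ t\ge t_1.$$

*If $t_1=0$ and $\alpha<1$, then $M(v)\le C[v]$.*

*Proof.* For $z=(x,t)\in\bar Q$ with $t\ge t_1$, we have $\int_{B(z,\ell)}v\le CV\ell^{N-\alpha}$. This follows from (7) if $t\ge t_1+2\ell^2$. Otherwise $B(z,\ell)\subset B((x',t_1),2\ell)$ for some $x'\in\Gamma$, and we use $M(v)$. By (4) and summation over dyadic shells, the points with $d(z,\zeta)\ge\ell$ contribute at most $CV\ell^{-\alpha}$ to $Sv(z)$. The choice $\ell=\operatorname{dist}(x,\Gamma)$ proves the pointwise bound.

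Let $D(z_0,\rho)$ be an inner cylinder, let $v_0=v1_{B(z_0,2\rho)}$, and let $v_0^*(z)=\sup_\ell\ell^{-N-1}\int_{B(z,\ell)}v_0$. For $z\in D(z_0,\rho)$ and $\ell\le\rho$,

$$Sv(z)\le C\ell v_0^*(z)+CV\ell^{-\alpha}.$$

We take $\ell=\min(\rho,(V/v_0^*(z))^{1/(1+\alpha)})$. Since $\alpha m=1+\alpha$, this yields

$$Sv(z)^m\le CV^m\rho^{-1-\alpha}+CV^{m-1}v_0^*(z).$$

As $s>1$, the maximal theorem and (7) give $\|v_0^*\|_{L^s}\le C\|v_0\|_{L^s}\le CV\rho^{(N+1)/s-1-\alpha}$. The bound for $[(Sv)^m]$ follows.

Finally, let $t_1=0$. The part of $B((x,0),\ell)$ where $4^{-j-1}\ell^2<\tau\le4^{-j}\ell^2$ is covered by $C2^{j(N-1)}$ balls of radius $2^{-j-1}\ell$. By (7), the integral of $v$ over this part is at most $C[v]2^{-j(1-\alpha)}\ell^{N-\alpha}$. These terms are summable if $\alpha<1$. ∎

For $a>1$ we introduce the $C^\infty$ function

$$\chi_a(u)=\int_0^{u_+}b^{a-1}\exp(-1/b)\,db.$$

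We use only the following properties, so $\chi_a(u)=u_+^a$ may be taken instead. The function $\chi_a$ is convex, of class $C^1$, and zero for $u\le0$. It satisfies $\chi_a(u)\le u_+^a$ and $0\le\chi_a'(u)\le au_+^{a-1}$. For each $\theta>0$ there is $c_\theta>0$ with $\chi_a(u)\ge c_\theta u^a$ for $u\ge\theta$. By convexity,

$$\chi_a(u+h)\ge\chi_a(u)+\chi_a(h)\quad(u,h\ge0),\qquad \chi_a(u)-\chi_a(u-h)\ge\frac hu\chi_a(u)\quad(0<h\le u). \tag{8}$$

We now construct a nonzero control $w\in L^r(\Sigma)$ which is dominated by $\chi_m$ of its own state, although that state starts from zero. It is modelled on the self-similar solutions of (Haraux and Weissler, 1982).

**Proposition 3** *There is a constant $L\ge1$ with the following properties. Let $x_0\in\Gamma$, $t_0\ge0$, $0<\rho\le1$ and $t_2=t_0+K\rho^2/2\le T$. Set*

$$w(\xi,\tau)=L(\tau-t_0)^{-(1+\alpha)/2}\quad\text{if }|\xi-x_0|^2<\tau-t_0<\rho^2,$$

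*and $w=0$ elsewhere on $\Sigma$.*

- (i) *$\int_\Sigma w^r\le C\rho^\gamma$. Where $w\ne0$, we have $w\ge1$ and $\chi_m(Sw)\ge2w$.*
- (ii) *For $x\in\bar\Omega$ and $t_2-\rho^2\le t\le t_2$,*
$$Sw(x,t)\ge c\rho^{-\alpha}\exp\big(-|x-x_0|^2/(4C_0\rho^2)\big).$$
- (iii) *Let $f\ge0$ vanish outside $D((x_0,t_2),\rho)$ and satisfy*
$$\int_{B(z,\ell)}f\le\rho^{-\alpha}\ell^N(\ell/\rho)^{1-\sigma(1+\alpha)}\quad\text{for all }z\in\bar Q,\ \ell\le\rho. \tag{9}$$
*Then $Sf\le CSw$ on $\bar Q$.*

*Proof.* The bound for $\int w^r$ follows by integration, since $\gamma>0$. Let $w(x,t)\ne0$ and $h=t-t_0\le1$. We integrate the lower bound (3) over $\{|\xi-x_0|^2<h/4<\tau-t_0<h/2\}$. This gives $Sw(x,t)\ge c_1Lh^{-\alpha/2}$, with $c_1$ independent of $L$. For $L$ large,

$$\chi_m(Sw(x,t))\ge c(c_1L)^mh^{-(1+\alpha)/2}\ge2w(x,t).$$

We fix such an $L$, and (i) is proved.

Let $t_2-\rho^2\le t\le t_2$. On the support of $w$ we have $K\rho^2/4\le t-\tau\le K\rho^2/2$ and $|x-\xi|^2\le2|x-x_0|^2+2\rho^2$. Moreover $\int w\ge c\rho^{N-\alpha}$. Since $8C_0/K\le1/(4C_0)$, (ii) follows from (3).

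For the same $t$ and for $\zeta$ in the support of $f$, we have $t-\tau\le\rho^2$ and $|x-\xi|^2\ge|x-x_0|^2/2-\rho^2$. Splitting the exponential in (3) into two equal factors, we get

$$k(z,\zeta)\le Cd(z,\zeta)^{-N}\exp\big(-|x-x_0|^2/(4C_0\rho^2)\big).$$

Now $\int d(z,\zeta)^{-N}f(\zeta)\,d\zeta\le C\rho^{-\alpha}$. For $d(z,\zeta)<\rho$ we sum (9) over dyadic shells, and for $d(z,\zeta)\ge\rho$ we use $\int f\le\rho^{N-\alpha}$. Hence $Sf\le CSw$ for $t_2-\rho^2\le t\le t_2$. At earlier times $Sf=0$. After $t_2$ both functions evolve under the Neumann semigroup, which preserves the inequality. ∎

## 3 UNBOUNDED OPTIMAL STATES

For $0<\varepsilon\le1$ we define

$$G_\varepsilon(y,v)=\varepsilon\varphi(v)+\chi_r\big(v-\chi_m(y)\big),\qquad\varphi(v)=(1+v^2)^{r/2}-1, \tag{10}$$

and we denote the corresponding problem by $(P_\varepsilon)$. A flux up to $\chi_m(y)$ is cheap, and any excess is expensive.

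The function $G_\varepsilon$ is smooth, strictly convex in $v$ and nonincreasing in $y$. For $r=2$ we have $2\varepsilon\le\partial_v^2G_\varepsilon\le C$. Assumption (H1) holds. Indeed $\partial_yG_\varepsilon\ne0$ only if $\chi_m(y)<v$, and then $\chi_m'(y)\le C(1+v)$.

Every solution $v$ of $(P_\varepsilon)$ is nonnegative, since otherwise $v_+$ would be admissible and strictly cheaper. For a solution $v$, we write

$$y=Sv,\qquad\kappa=\chi_m(y),\qquad e=(v-\kappa)_+.$$

The main step shows that an optimal control cannot have a large excess $e$ at any scale. Such an excess could be partly replaced, at lower cost, by the control of Proposition 3 applied slightly earlier.

**Proposition 4** *For every $\theta\in]0,1[$ there is $\varepsilon(\theta)>0$, independent of $\psi$ and $t_1$, with the following property. If $\varepsilon\le\varepsilon(\theta)$, $v$ solves $(P_\varepsilon)$ and $[\kappa]_t\le1$, then $[e]_t\le\theta$.*

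*Proof.* Suppose that $[e]_t>\theta$. The function $j\mapsto[\min(e,j)]_t$ is continuous on $[0,\infty[$ and increases from $0$ to $[e]_t$. Hence $\tilde e=\min(e,j)1_{\{\tau<t\}}$ satisfies $[\tilde e]=\theta$ for some $j$.

Choose an inner cylinder $D=D((x_0,t_2),\rho)$ such that $u=\rho^{1+\alpha}\tilde e$ satisfies $\int_Du^s\ge(\theta/2)^s\rho^{N+1}$. If $\theta'=c\theta\le1$ with $c$ small, the set $Z=D\cap\{u>\theta'\}$ satisfies

$$\int_Zu^s\ge\tfrac12(\theta/2)^s\rho^{N+1}. \tag{11}$$

Let $w$ be given by Proposition 3 with $t_0=t_2-K\rho^2/2$, and set

$$f=\eta\rho^{-1-\alpha}u^\sigma1_Z,\qquad0<\eta\le\theta'.$$

On $Z$ we have $\eta\le u^{1-\sigma}$, so $0\le f\le e$. By (7), applied to $\tilde e$ with $a=\sigma$, the function $f/(C\eta)$ satisfies (9). We can therefore fix $\eta$, depending only on $\theta$, so that $Sf\le Sw$. Then

$$\tilde v=v+w-f,\qquad\tilde y=S\tilde v\ge y$$

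is an admissible pair. We estimate $\Delta=G_\varepsilon(\tilde y,\tilde v)-G_\varepsilon(y,v)$.

*Where $w\ne0$.* These points precede $D$ in time, so $f=Sf=0$ there. By (8) and Proposition 3(i), $\chi_m(\tilde y)\ge\kappa+2w$. Since $v\le\kappa+e$ and $w\ge1$,

$$\Delta\le C\varepsilon w(\kappa^{r-1}+e^{r-1}+w^{r-1})-\big(\chi_r(e)-\chi_r(e-w)\big).$$

If $e>w$, the last bracket is at least $cwe^{r-1}$ by (8). If $e\le w$, it is nonnegative and $e^{r-1}\le w^{r-1}$. For small $\varepsilon$ we obtain in both cases

$$\Delta\le C\varepsilon(w\kappa^{r-1}+w^r).$$

The support of $w$ lies in $\{\tau<t\}$, because $Z$ is nonempty. On its part where $\ell^2/4\le\tau-t_0<\ell^2$, with $\ell=2^{-i}\rho$, we have $w\le C\ell^{-1-\alpha}$. By (7) with $a=r-1$, the integral of $w\kappa^{r-1}$ over this part is at most $C\ell^\gamma$. Summing over $i\ge0$, we get $\int_{\{w\ne0\}}\Delta\le C\varepsilon\rho^\gamma$.

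*On $Z$.* Here $0\le\tilde v\le v$ and $e\ge\theta'$. By (8),

$$\Delta\le\chi_r(e-f)-\chi_r(e)\le-c_\theta fe^{r-1}\le-c_\theta\eta\rho^{-r(1+\alpha)}u^s.$$

With (11), this gives $\int_Z\Delta\le-c'_\theta\rho^\gamma$ for some $c'_\theta>0$.

Elsewhere $\tilde v=v$ and $\Delta\le0$. Thus $J(\tilde v)-J(v)\le(C\varepsilon-c'_\theta)\rho^\gamma$, which contradicts optimality if $\varepsilon$ is small. ∎

It follows that a regular optimal state must remain small.

**Proposition 5** *There are $\delta_0\in]0,1[$ and $C_1>0$, independent of $\psi$, $\varepsilon$ and $t_1$, with the following property. Let $0<\delta\le\delta_0$, $\varepsilon\le\varepsilon(\delta)$, and let $v$ solve $(P_\varepsilon)$. Suppose either that $t_1=0$ and $\alpha<1$, or that $M(v)\le\delta$. If $y\in L^{(N+1)/\alpha}(\Gamma\times]t_1,t_*[)$ for some $t_*\in]t_1,T]$, then*

$$y(x,t)\le C_1\delta\operatorname{dist}(x,\Gamma)^{-\alpha}\quad\text{for }x\in\Omega,\ t_1\le t\le t_*.$$

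*Proof.* Since $mq=(N+1)/\alpha$, we have $\kappa\in L^q(\Gamma\times]t_1,t_*[)$. Hence $X(t)=[\kappa]_t$ is continuous on $[t_1,t_*]$, and $X(t_1)=0$.

Suppose that $X(t)\le\delta$. Proposition 4 gives $[v]_t\le2\delta$, and in both cases $M(v1_{\{\tau<t\}})\le C\delta$. Before time $t$, the state is $S(v1_{\{\tau<t\}})$. Proposition 2 therefore yields $X(t)\le C\delta^m\le\delta/2$, if $\delta_0$ is small.

By continuity $X(t_*)\le\delta$, so $[v]_{t_*}\le2\delta$. The pointwise bound of Proposition 2 completes the proof. ∎

**Theorem 6** *Let $1<r<N+1$, and let $\alpha\in]0,1[$ satisfy (6). Let $\psi$ satisfy (H2) and $\max_{\bar Q}\psi>0$. For all sufficiently small $\varepsilon$, problem $(P_\varepsilon)$ has solutions, and each of them satisfies*

$$y\notin L^{(N+1)/\alpha}(\Sigma),\qquad v\notin L^{(N+1)/(1+\alpha)}(\Sigma).$$

*In particular, every optimal state is unbounded. Moreover, for every $\tilde r\in[N+1,\infty]$, the infimum of $J$ over the admissible controls in $L^{\tilde r}(\Sigma)$ equals $\min(P_\varepsilon)$ and is not attained.*

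*Proof.* Solutions exist by Proposition 1. Choose $(x_*,t_*)\in Q$ with $\psi(x_*,t_*)>0$, and then $\delta\le\delta_0$ with $C_1\delta\operatorname{dist}(x_*,\Gamma)^{-\alpha}<\psi(x_*,t_*)$. Let $\varepsilon\le\varepsilon(\delta)$. If $y$ were in $L^{(N+1)/\alpha}(\Sigma)$, Proposition 5 with $t_1=0$ would contradict (2). By (4) and the Hardy–Littlewood–Sobolev inequality, $S$ maps $L^q(\Sigma)$ into $L^{(N+1)/\alpha}(\Sigma)$. Hence $v\notin L^q(\Sigma)$.

It remains to approximate a solution $v$ by bounded admissible controls. Since $v\ge0$, for $x\in\bar\Omega$ and $0<\tau<t\le T$ we have

$$Sv(x,t)\ge\int_\Omega k((x,t),(\xi,\tau))\,Sv(\xi,\tau)\,d\xi\ge\int_\Omega k((x,t),(\xi,\tau))\,\psi(\xi,\tau)\,d\xi.$$

Letting $\tau\to t$ gives $Sv(x,t)\ge\psi(x,t)$. With (H2), it follows that $S(v+\eta)>\psi$ on all of $\bar Q$ for every constant $\eta>0$. The continuous functions $S(\min(v,j)+\eta)$ increase to $S(v+\eta)$. By compactness of $\bar Q$, the control $\min(v,j)+\eta$ is admissible for large $j$. Since $J$ is continuous on $L^r(\Sigma)$, the infima coincide. ∎

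The singularity given by Theorem 6 might lie at $t=0$. The next theorem forces one at positive times, with a constraint that is inactive near $\Sigma$.

**Theorem 7** *Let $1<r<N+1$, and let $\alpha>0$ satisfy (6) with $\gamma\le2$. For every nonempty open interval $I\subset]0,T[$ there is $\psi\in C^\infty(\bar Q)$, equal to $-1$ outside a compact subset of $Q$, such that for all sufficiently small $\varepsilon$ every solution of $(P_\varepsilon)$ satisfies*

$$y\notin L^{(N+1)/\alpha}(\Gamma\times I),\qquad v\notin L^{(N+1)/(1+\alpha)}(\Sigma).$$

*If $2\le r<N+1$, the exponent $(N+1)/(1+\alpha)$ can be taken arbitrarily close to $r$.*

*Proof.* Let $t_0$ be the midpoint of $I$, let $x_0\in\Gamma$, and let $n$ be the outer unit normal at $x_0$. Take $w$ as in Proposition 3, with $\rho$ so small that $t_2\in I$ and that $x_*=x_0-\rho n$ is at distance $\rho$ from $\Gamma$. At $z_*=(x_*,t_2)$ we have $Sw(z_*)\ge c_2\rho^{-\alpha}$, with $c_2$ independent of $\rho$. Fix $\delta\le\delta_0$ with $C_1\delta<c_2$, and let $\varepsilon\le\varepsilon(\delta)$. Set

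$$\psi=\eta Sw-(1-\eta),\qquad\eta\in C_c^\infty(Q),\quad0\le\eta\le1,\quad\eta(z_*)=1.$$

The control $w$ is admissible, and $J(w)=\varepsilon\int\varphi(w)\le C\varepsilon\rho^\gamma$ by Proposition 3(i). So every solution satisfies $\int\varphi(v)\le C\rho^\gamma$. Consequently $\int v^r\to0$ as $\rho\to0$, uniformly with respect to $\varepsilon$ and to the solution.

Suppose that $M(v)>\delta$ for some choice of $t_1$. By Hölder's inequality, there are $x\in\Gamma$ and $\ell>0$ with

$$\int_{B((x,t_1),\ell)}v^r\ge c\delta^r\ell^\gamma.$$

For small $\rho$ this forces $\ell\le1$, and then $\ell^\gamma\ge\ell^2$. The one-dimensional maximal function of $\tau\mapsto\int_\Gamma v(\cdot,\tau)^r$ is thus at least $c\delta^r$ at $t_1$. By the weak maximal inequality, such times form a set of measure at most $C\delta^{-r}\int v^r$.

We fix $\rho$ so that this measure is less than $|I|/2$. There is then $t_1\in I$ with $t_1<t_0$ and $M(v)\le\delta$. If $y$ were in $L^{(N+1)/\alpha}(\Gamma\times I)$, Proposition 5 would give $y(z_*)\le C_1\delta\rho^{-\alpha}<\psi(z_*)$, which is impossible. The assertion on $v$ follows as in Theorem 6.

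If $r\ge2$, the second condition in (6) always holds, and we may take $\gamma>0$ as small as we wish. ∎

**Remark** Posed in $L^{\tilde r}(\Sigma)$ with $N+1<\tilde r<\infty$, the problem of Theorem 6 satisfies assumptions (A1)–(A3) of (Raymond, 1996), but it has no solution. Posed in $L^r(\Sigma)$, where it is coercive, it has solutions, but none has a continuous state. The examples thus rule out a theory based on continuous optimal states for $r<N+1$. They do not rule out optimality conditions formulated for unbounded states.

## 4 OPTIMALITY CONDITIONS IN THE LIMIT CASE

We return to a general cost. When $r=N+1$, some controls in $L^r(\Sigma)$ have unbounded states, but optimal controls do not.

**Theorem 8** *Let $r=N+1$ and assume (H1) and (H2). If $v$ solves (P), then $y=Sv$ is Hölder continuous on $\bar Q$. Moreover, there is a bounded Radon measure $\mu\ge0$ on $\bar Q$, supported in $\{y=\psi\}$, such that the solution of*

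$$-\frac{\partial p}{\partial t}+Ap=\mu_Q\ \text{ in }Q,\qquad\frac{\partial p}{\partial n_A}+G'_y(y,v)=\mu_\Sigma\ \text{ on }\Sigma,\qquad p(T)=\mu_{\bar\Omega_T} \tag{12}$$

*satisfies $p=G'_v(y,v)$ almost everywhere on $\Sigma$. Here $\mu_Q$, $\mu_\Sigma$ and $\mu_{\bar\Omega_T}$ are the parts of $\mu$ carried by $Q$, $\Sigma$ and $\bar\Omega\times\{T\}$.*

*Proof.* We use a nonlocal form of the hole-filling method of (Widman, 1971). Decrease $\omega$ in (5) so that $\omega\le1/2$ and $\psi$ is $\omega$-Hölder for the distance $d$. Fix $z_0=(x_0,t_0)\in\bar\Sigma$, write $d=d(\cdot,z_0)$ and $B_\rho=B(z_0,\rho)$, and let $\nu$ be the measure on $\Sigma$ with density $1+|v|^r$. Set

$$W=\min(d/\rho,\rho/d)^\omega,\qquad E=E(\rho)=\int_\Sigma W\,d\nu.$$

Constants may now depend on the data and on $v$, but not on $z_0$ or $\rho$. For small $\rho$ we have $E\ge c\rho^\omega$. Also $E\to0$ uniformly in $z_0$, since $E\le\nu(B_{\sqrt\rho})+\rho^{\omega/2}\nu(\Sigma)$. The conjugate exponent of $r$ is $r'=(N+1)/N$, and $\int_\Sigma Wd^{-N-1}\le C$. Hölder's inequality gives

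$$\int_\Sigma|v|Wd^{-N}\le CE^{1/r},\qquad\text{hence}\qquad\int_{B_{8\rho}}|v|\le C\rho^NE^{1/r}. \tag{13}$$

*Step 1: an admissible competitor.* Let $\hat v=0$ on $B_\rho$, $\hat v=|v|$ on $B_{8\rho}\setminus B_\rho$, and $\hat v=v$ elsewhere. Set

$$\tilde v=\hat v+f,\qquad f=\Lambda E^{1/r}\rho(\rho+d)^{-2}.$$

We have $\|f\|_{L^r}\le C\Lambda E^{1/r}$. We shall choose $\Lambda$ large and then $\rho$ small, so that in particular $\|f\|_{L^r}\le1$. By (H2) there is $b>0$ with $\psi\le-b$ for $t\le b$. We check (2) for $S\tilde v$ at a point $z=(x,t)\in Q$.

By (4), $\|k(z,\cdot)\|_{L^{r'}(\Sigma)}\le C\sqrt t/\operatorname{dist}(x,\Gamma)$. Hence there is $C_*\ge1$, independent of $\Lambda$, such that $\operatorname{dist}(x,\Gamma)>C_*\sqrt t$ implies both $t\le b$ and $|S\tilde v(z)|\le b$. The constraint holds at these points.

Suppose now that $\operatorname{dist}(x,\Gamma)\le C_*\sqrt t$. Put $R=\rho+d(z,z_0)$ and $\ell=\min(R,\sqrt t)$. A point $x'\in\Gamma$ nearest to $x$ satisfies $|x-x'|\le C_*\ell$. Integrating (3) over $\{|\xi-x'|<\ell,\ \ell^2/2<t-\tau<\ell^2\}$, we find

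$$Sf(z)\ge c\Lambda E^{1/r}\rho\ell R^{-2}. \tag{14}$$

If $d(z,z_0)\ge2\rho$, then $k(z,\cdot)\le C\ell R^{-N-1}$ on $B_\rho$ by (4). Since $\hat v-v\ge-|v|1_{B_\rho}$, (13) gives

$$S(\hat v-v)(z)\ge-CE^{1/r}\rho^N\ell R^{-N-1}\ge-CE^{1/r}\rho\ell R^{-2}.$$

For $\Lambda$ large, (14) yields $S\tilde v(z)\ge y(z)\ge\psi(z)$.

If $d(z,z_0)<2\rho$, let $U=S(v1_{\Sigma\setminus B_{8\rho}})$, so that $S\tilde v\ge U+Sf$. By (5) and (13), the oscillation of $U$ on $\bar Q\cap\{d\le4\rho\}$ is at most $CE^{1/r}$. If $t\le\rho^2$, we compare with $U(x,0)=0$ and obtain $S\tilde v(z)\ge-CE^{1/r}\ge-b\ge\psi(z)$ for small $\rho$. If $t>\rho^2$, we compare with $z_1=(x_0-\rho n,t)\in Q$, where $n$ is the outer unit normal at $x_0$. By (4), (13) and the Hölder continuity of $\psi$,

$$U(z_1)\ge y(z_1)-CE^{1/r}\ge\psi(z)-C\rho^\omega-CE^{1/r}\ge\psi(z)-CE^{1/r}.$$

In this case (14) gives $Sf(z)\ge c\Lambda E^{1/r}$, so $S\tilde v(z)\ge\psi(z)$ for $\Lambda$ large. We fix $\Lambda$ accordingly. Then $\tilde v$ is admissible for all $\rho\le\rho_0$, with $\rho_0$ independent of $z_0$.

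*Step 2: comparison of the costs.* Let $\tilde y=S\tilde v$. Since $\hat v=0$ on $B_\rho$, (H1) gives

$$\int_{B_{16\rho}}G(\tilde y,\tilde v)\le CE,\qquad\int_{B_{16\rho}}G(y,v)\ge c\nu(B_\rho)-CE.$$

Outside $B_{16\rho}$ we have $|S(\hat v-v)|\le C(\rho/d)^N$. From $f\le C\rho^{1/2}d^{-3/2}$ and (4) we also get $Sf\le C(\rho/d)^{1/2}$. Thus $|\tilde y-y|\le CW$ there. By (H1) and Young's inequality,

$$|G(\tilde y,\tilde v)-G(y,v)|\le C(1+|v|^r)W+Cf^rW^{1-r}\quad\text{outside }B_{16\rho}.$$

On this set $f^rW^{1-r}\le CEd^{-N-1}(\rho/d)^{r-\omega(r-1)}$, so the right-hand side has integral at most $CE$. From $J(v)\le J(\tilde v)$ we conclude that

$$\nu(B_\rho)\le CE(\rho)\quad\text{for }\rho\le\rho_0. \tag{15}$$

*Step 3: continuity.* Let $\mathcal F(\rho)=\int_\Sigma\rho^\omega(\rho^\omega+d^\omega)^{-1}d\nu$. Then

$$\tfrac12\nu(B_\rho)\le\mathcal F(\rho)\le\nu(B_\rho)+E(\rho),\qquad\rho\mathcal F'(\rho)\ge\frac\omega4E(\rho).$$

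By (15), $\mathcal F\le C\rho\mathcal F'$. Hence $\nu(B_\rho)\le C\rho^{\vartheta}$ for some $\vartheta>0$, uniformly in $z_0$. With $\vartheta'=\min(\vartheta/r,\omega/2)$, Hölder's inequality gives

$$\int_{B(z,\ell)}|v|\le C\ell^{N+\vartheta'}\quad\text{for all }z\in\bar Q,\ \ell>0.$$

For $z,z'\in\bar Q$, we estimate $Sv(z)-Sv(z')$ by (4) on $B(z,2d(z,z'))$ and by (5) outside this ball. Summing over dyadic shells gives $|y(z)-y(z')|\le Cd(z,z')^{\vartheta'}$.

*Step 4: the multiplier.* The derivative of $J$ at $v$ in a direction $h\in L^\infty(\Sigma)$ is

$$j(h)=\int_\Sigma\big(G'_y(y,v)Sh+G'_v(y,v)h\big).$$

The admissible set is convex, so $j(h)\ge0$ whenever $y+Sh\ge\psi$ on $\bar Q$. This is an affine constraint in $C(\bar Q)$, and $h=1$ satisfies it strictly. The multiplier theorem for convex programs with a Slater point (Luenberger, 1969, Section 8.3) provides $\mu\ge0$ with $\langle\mu,y-\psi\rangle=0$ and $j(h)=\langle\mu,Sh\rangle$ for all $h$. By (H2), $\mu$ vanishes near $t=0$. The solution of (12) is

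$$p(\zeta)=\int_{\bar Q}k(z,\zeta)\,d\mu(z)-\int_\Sigma k(z,\zeta)G'_y(y,v)(z)\,dz.$$

By Fubini's theorem, $\int_\Sigma(G'_v(y,v)-p)h=0$ for all $h\in L^\infty(\Sigma)$. ∎

Theorem 8 gives conditions (14)–(16) of (Raymond, 1996), with $\lambda=1$, at the exponent $r=N+1$. We have proved it only for the linear equation (1), a one-sided constraint, and growth bounds that are uniform in $y$. We do not know whether an optimal state that is bounded must be continuous when $r<N+1$.

Optimality conditions in settings where all admissible states are continuous are developed further in (Casas, 1997), (Raymond, 1997) and (Raymond and Zidani, 1998). Later work removed this requirement for particular classes of problems. Schiela (2009) treats convex problems with states of low regularity, and Christof and Vexler (2021) treat state-constrained distributed control in any dimension. For quadratic tracking costs without state constraints, Casas and Wachsmuth (2023) prove that $L^2$ optimal controls are bounded, both for distributed parabolic control and for elliptic Neumann control. Theorems 6 and 7 show that, for parabolic boundary control with $N\ge2$, no such conclusion follows from smoothness, quadratic growth and uniform convexity in the control alone. We know of no published determination of the threshold for costs satisfying (H1).

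The corresponding question in the calculus of variations has a different answer. Scalar minimizers of $\int F(x,u,Du)$, with $F$ comparable to $|Du|^r$, are locally Hölder continuous for every $r>1$ (Giaquinta and Giusti, 1982). For such first order integrals, singular minimizers require vector-valued unknowns, as in (De Giorgi, 1968). In (P) they occur for a single linear equation.
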